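\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\lK}{\underline{K}}
\newcommand{\uK}{\overline{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title[Sklar's theorem with imprecise marginals]{Sklar's theorem with imprecise marginals: interval copulas and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of copulas turns marginal p-boxes into a coherent joint p-box, but some coherent p-boxes are not of this form. We obtain a converse, in any dimension, by means of interval copulas, which act on both endpoints of the marginal intervals. They can be combined with arbitrary marginals, and they represent a coherent p-box if and only if its bounds are constant on the level sets of its marginal p-boxes. This condition is automatic for strictly increasing marginals. For sets of copulas, we list the right-continuous marginals for which the converse always holds. We also prove that for continuous marginals the worst-case error of sets of copulas lies between $\rho/4$ and $\rho$, where $\rho$ is an explicit measure of marginal imprecision. Both constants are optimal in the bivariate case.
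\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with splitting an imprecise model of a random vector into its marginals and a dependence structure. For a single distribution function this is done by \emph{Sklar's theorem} \cite{sklar}, which has two halves: a copula can be combined with any marginals, and every joint distribution function results from such a combination.

Montes, Miranda, Pelessoni and Vicig \cite{mmpv} examined what remains of this when the marginals are \emph{p-boxes} \cite{ferson}, that is, ordered pairs $(\lF_i,\uF_i)$ of distribution functions. They combined them with a non-empty set $\cC$ of copulas through
\begin{equation}\label{eq:old}
\begin{aligned}
\lF(x)&=\inf_{C\in\cC}C(\lF_1(x_1),\dots,\lF_d(x_d)),\\
\uF(x)&=\sup_{C\in\cC}C(\uF_1(x_1),\dots,\uF_d(x_d)).
\end{aligned}
\end{equation}
Their Imprecise Sklar's Theorem \cite[Theorem~2]{mmpv}, stated for $d=2$, says that the result is always a coherent p-box, and that some coherent p-boxes cannot be written in this way. Omladi\v{c} and Stopar \cite{osfull,osmulti} recovered the second half by working with p-boxes whose members share the same marginals. Here the marginals are allowed to vary within the p-box.

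In Section~\ref{sec:interval} we introduce \emph{interval copulas}, whose arguments are the intervals $[\lF_i(x_i),\uF_i(x_i)]$. An interval copula can be combined with any marginal p-boxes, and Eq.~\eqref{eq:old} is a special case. We prove that a coherent p-box arises in this way exactly when its bounds agree at any two points with the same marginal intervals, and we compute the least possible error otherwise (Theorem~\ref{th:main}). No rule that commutes with increasing changes of the variables can represent more coherent p-boxes. In Section~\ref{sec:marginals} we determine the marginals for which \emph{all} coherent p-boxes are represented (Theorem~\ref{th:marginals}). For interval copulas they include all strictly increasing marginals. For Eq.~\eqref{eq:old} and right-continuous marginals, they are the precise ones and two exceptional families.

In Section~\ref{sec:error} we measure the failure of Eq.~\eqref{eq:old}. For any continuous marginals, in any dimension, we determine its worst-case error up to a factor of $4$, with constants that are optimal for $d=2$ (Theorem~\ref{th:error}). Section~\ref{sec:conclusions} lists the questions that we leave open.

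\section{Preliminary concepts}

\subsection{Multivariate p-boxes}

Throughout, $d\geq2$, $\Rb=[-\infty,+\infty]$, vectors are ordered component-wise, and `increasing' is meant in the weak sense. A \emph{distribution function} is a map $F:\Rb^d\to[0,1]$ that vanishes when some coordinate is $-\infty$, equals $1$ at $(+\infty,\dots,+\infty)$ and gives non-negative volume to every box. Its marginal $F_i$ is obtained by setting the other coordinates equal to $+\infty$. As in \cite{mmpv}, no continuity is required, so the underlying probabilities may be finitely additive. The distribution functions form a closed subset of $[0,1]^{\Rb^d}$, and hence a compact set for pointwise convergence.

\begin{definition}
A pair $B=(\lF,\uF)$ is a \emph{coherent p-box} if $\lF$ and $\uF$ are the pointwise infimum and supremum of a non-empty set of distribution functions, which is said to \emph{generate} $B$. We write $\cF(B)$ for the set of all distribution functions $F$ with $\lF\leq F\leq\uF$.
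\end{definition}

For the equivalence of this notion with Walley's coherence \cite{walley} in the bivariate case, see \cite{pvmm} and \cite[Proposition~1]{mmpv}. Since $\cF(B)$ is compact, each of the values $\lF(x)$ and $\uF(x)$ is attained by some element of $\cF(B)$. We compare p-boxes through
\[
\|B-B'\|=\sup_x\max\{|\lF(x)-\lF'(x)|,\ |\uF(x)-\uF'(x)|\}.
\]

Let $\J$ be the set of intervals $[\alpha,\beta]$ with $0\leq\alpha\leq\beta\leq1$, where $[\alpha,\beta]\leq[\alpha',\beta']$ means $\alpha\leq\alpha'$ and $\beta\leq\beta'$. We identify a univariate p-box $(\lF_i,\uF_i)$ with the increasing map
\[
I_i:\Rb\to\J,\qquad I_i(t)=[\lF_i(t),\uF_i(t)],
\]
which satisfies $I_i(-\infty)=[0,0]$ and $I_i(+\infty)=[1,1]$. It is \emph{precise} if $\lF_i=\uF_i$, and \emph{imprecise} otherwise. It is \emph{right-continuous} if both bounds are right-continuous on $\R$, and \emph{continuous} if both are continuous on $\Rb$. Given $I_1,\dots,I_d$, we put
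\[
I(x)=(I_i(x_i))_{i\leq d},\qquad a(x)=(\lF_i(x_i))_{i\leq d},\qquad b(x)=(\uF_i(x_i))_{i\leq d}.
\]
We denote by $\cB(I)$ the set of coherent p-boxes $(\lF,\uF)$ such that $\lF$ has marginals $\lF_i$ and $\uF$ has marginals $\uF_i$.

\begin{lemma}\label{le:closed}
The set $\cB(I)$ is convex and closed under pointwise limits of nets.
\end{lemma}

\begin{proof}
Both operations preserve the marginals. The pair $\lambda B+(1-\lambda)B'$ is generated by $\lambda\cF(B)+(1-\lambda)\cF(B')$. Now let $B_\nu=(\lF_\nu,\uF_\nu)$ converge to $(\lF,\uF)$, fix $x$, and choose $G_\nu\in\cF(B_\nu)$ with $G_\nu(x)=\lF_\nu(x)$. A cluster point $G$ of this net is a distribution function with $\lF\leq G\leq\uF$ and $G(x)=\lF(x)$. The same argument applies to $\uF$.
\end{proof}

\subsection{Copulas}

A \emph{copula} is the restriction to $[0,1]^d$ of a distribution function whose marginals are uniform on $[0,1]$. We use the following standard facts \cite[Chapter~2]{nelsen}. Every copula $C$ is increasing and satisfies $|C(u)-C(v)|\leq\|u-v\|_1$, as well as
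\begin{equation}\label{eq:frechet}
W(u):=\max\Big\{\sum_iu_i-d+1,\,0\Big\}\leq C(u)\leq\min_iu_i=:M(u).
\end{equation}
The function $M$ is a copula, and so is $W$ when it has two arguments.

\begin{theorem}[\cite{sklar}, {\bf Sklar's Theorem}]\label{th:sklar}
For every distribution function $F$ there is a copula $C$ such that $F(x)=C(F_1(x_1),\dots,F_d(x_d))$ for all $x$. Conversely, for any copula and any univariate distribution functions, this formula defines a distribution function with those marginals.
\end{theorem}

The theorem does not need right-continuity; see \cite[Section~2.10]{nelsen} and \cite[Theorem~4]{osfull}.

For $p\leq q$ in $[0,1]^d$, define
\[
r(p,q)=\min\{M(q),\ \|q-p\|_1\}.
\]
The next lemma belongs to the theory of copulas with a prescribed value at a point (see \cite[Section~3.2]{nelsen} for $d=2$). We include a proof for completeness.

\begin{lemma}\label{le:twopoint}
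Let $p\leq q$. Every copula satisfies $C(q)-C(p)\leq r(p,q)$, and there is a copula with $C(q)=M(q)$ and $C(q)-C(p)=r(p,q)$.
\end{lemma}

\begin{proof}
The inequality follows from Eq.~\eqref{eq:frechet} and the Lipschitz condition. Put $m=M(q)$ and $\sigma_i=\sum_{j\leq i}(q_j-p_j)$, and equip $[0,1]$ with Lebesgue measure. Choose a Borel set $E_i\subseteq[0,q_i]$ of measure $q_i-p_i$ that contains $(\sigma_{i-1},\sigma_i)\cap[0,m]$. Let $Z_i$ equal $0$ on $[0,q_i]\setminus E_i$, $1$ on $E_i$ and $2$ elsewhere. Then $P(Z_i\leq0)=p_i$ and $P(Z_i\leq1)=q_i$. If $C$ is a copula of $(Z_1,\dots,Z_d)$, then $C(q)=m$, while $C(p)$ is the measure of $[0,m]\setminus\bigcup_iE_i$. The latter is at most $\max\{m-\sigma_d,0\}=m-r(p,q)$.
\end{proof}

\section{Recovering a joint p-box from its marginals}

We look for a class of dependence models that, like copulas, can be used with any marginals, and that is large enough to describe coherent p-boxes.

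The closest results concern precise marginals. In that case the envelopes of a set of distribution functions are given by Eq.~\eqref{eq:old}, as observed by Nelsen et al.\ \cite[Theorem~2.4]{nqru}. Omladi\v{c} and Stopar developed this into a two-way theorem for their \emph{restricted} p-boxes, together with a description of coherence by inequalities \cite{osfull,osmulti}; see also \cite{klement}. They also proved that the axioms of an \emph{imprecise copula} in \cite{mmpv} do not guarantee that it contains a copula \cite{osfinal}. For this reason we define our models as envelopes.

When the marginals vary, Stopar \cite{stopar} has studied representations of the infimum and the supremum of a family of distribution functions through the corresponding marginal bounds. Our question has the further requirement that the representing functions remain valid for all other marginals; Remark~\ref{re:optimal} shows how restrictive this is. Copulas with interval arguments were considered by Yager \cite{yager}. His construction evaluates a copula at the lower and at the upper endpoints, and is therefore an instance of Eq.~\eqref{eq:old}.

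\subsection{A Sklar theorem with interval arguments}\label{sec:interval}

In Eq.~\eqref{eq:old}, every copula of $\cC$ may be paired with every choice of marginals. The following definition allows the two choices to be linked.

\begin{definition}\label{de:interval}
A \emph{selector} is an increasing map $\phi:\J\to[0,1]$ such that $\phi(s)\in s$ for all $s\in\J$. An \emph{interval copula} is a pair $(\lK,\uK)$ of functions on $\J^d$ with the following properties:
\begin{itemize}
\item[(K1)] $\lK$ and $\uK$ are the pointwise infimum and supremum of a non-empty family of functions of the form
\begin{equation}\label{eq:K}
K(s_1,\dots,s_d)=C(\phi_1(s_1),\dots,\phi_d(s_d)),
\end{equation}
where $C$ is a copula and $\phi_1,\dots,\phi_d$ are selectors.
\item[(K2)] If $s_i=[\alpha,\beta]$ and $s_j=[1,1]$ for all $j\neq i$, then $\lK(s)=\alpha$ and $\uK(s)=\beta$.
\end{itemize}
\end{definition}

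An interval copula is combined with marginals $I$ by
\begin{equation}\label{eq:new}
\lF(x)=\lK(I_1(x_1),\dots,I_d(x_d)),\qquad
\uF(x)=\uK(I_1(x_1),\dots,I_d(x_d)).
\end{equation}
The two endpoint maps are selectors. Hence the family formed with all $C\in\cC$ and all selectors defines an interval copula, for which Eq.~\eqref{eq:new} becomes Eq.~\eqref{eq:old}. On one-point intervals, any interval copula reduces to the envelopes of a set of copulas.

\begin{proposition}\label{pr:direct}
For every interval copula and all marginals $I$, Eq.~\eqref{eq:new} defines an element of $\cB(I)$.
\end{proposition}

\begin{proof}
If $\phi_i$ is a selector, then $\phi_i\circ I_i$ is increasing and takes the values $0$ and $1$ at $-\infty$ and $+\infty$. By Theorem~\ref{th:sklar}, $K\circ I$ is a distribution function for every $K$ of the form~\eqref{eq:K}. Thus (K1) gives coherence, and (K2) identifies the marginals.
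\end{proof}

Turning to the converse, define for $B=(\lF,\uF)\in\cB(I)$
\[
\omega(B)=\sup_{I(x)=I(y)}\max\{|\lF(x)-\lF(y)|,\ |\uF(x)-\uF(y)|\}.
\]
Eq.~\eqref{eq:new} clearly forces $\omega(B)=0$. We shall see that there is no other obstruction. The point that needs care is (K2): the p-box prescribes $\lK$ and $\uK$ only on a product of chains in $\J$, whereas (K2) concerns every interval.

Call $h=(h_1,\dots,h_d)$ a \emph{section} if each $h_i:\Rb\to\Rb$ sends every level set of $I_i$ to a single point of that set and fixes $\pm\infty$. The level sets are intervals, so $h_i$ is increasing. Therefore $F\circ h$ is a distribution function whenever $F$ is one, and $B\circ h:=(\lF\circ h,\uF\circ h)$ belongs to $\cB(I)$. Moreover, for every $x$ there is a section $h$ such that
\begin{equation}\label{eq:section}
F(h(x))=F(x)\quad\text{for all }F\in\cF(B).
\end{equation}
Indeed, we can take $h_i(x_i)=x_i$ unless $I_i(x_i)$ is $[0,0]$ or $[1,1]$. In all cases $F_i(h_i(x_i))=F_i(x_i)$, and Theorem~\ref{th:sklar} gives Eq.~\eqref{eq:section}.

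\begin{proposition}\label{pr:converse}
If $B\in\cB(I)$ and $\omega(B)=0$, then $B$ is given by Eq.~\eqref{eq:new} for some interval copula. Among these interval copulas there is a widest one, with the smallest $\lK$ and the largest $\uK$.
\end{proposition}

\begin{proof}
Let $\cF_0$ be the compact set of those $F\in\cF(B)$ that are constant on the level sets of $I$. Since $\omega(B)=0$, we have $B\circ h=B$ for every section $h$, and so $F\circ h\in\cF_0$ for every $F\in\cF(B)$. By Eq.~\eqref{eq:section}, each value $\lF(x)$ or $\uF(x)$ is attained by an element of $\cF_0$.

For $F\in\cF_0$ and $s=[\alpha,\beta]\in\J$, consider the usual extreme monotone extensions
\begin{align*}
\phi^-_{F,i}(s)&=\max\big\{\alpha,\ \sup\{F_i(t):I_i(t)\leq s\}\big\},\\
\phi^+_{F,i}(s)&=\min\big\{\beta,\ \inf\{F_i(t):I_i(t)\geq s\}\big\}.
\end{align*}
The two sets are non-empty, as $t=-\infty$ and $t=+\infty$ show, and both maps are increasing in $s$. If $I_i(t)\leq s$ then $F_i(t)\leq\uF_i(t)\leq\beta$, and if $I_i(t)\geq s$ then $F_i(t)\geq\alpha$. Hence both maps are selectors.

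If $I_i(t)\leq I_i(t')$, then either $t\leq t'$ or $I_i(t)=I_i(t')$, and in both cases $F_i(t)\leq F_i(t')$. It follows that $\phi^\pm_{F,i}\circ I_i=F_i$. Taking a copula $C_F$ of $F$, we obtain two functions
\[
K_F^\pm=C_F(\phi^\pm_{F,1},\dots,\phi^\pm_{F,d})\quad\text{with}\quad K_F^\pm\circ I=F.
\]

Let $\cK$ be the family of all $K$ of the form~\eqref{eq:K} such that $\lF\leq K\circ I\leq\uF$, and let $\lK,\uK$ be its envelopes. This family contains $K_F^\pm$ for all $F\in\cF_0$, so (K1) and Eq.~\eqref{eq:new} hold.

To prove (K2), fix $i$ and $s=[\alpha,\beta]$. When the other arguments are $[1,1]$, the function in Eq.~\eqref{eq:K} takes the value $\phi_i(s)\in[\alpha,\beta]$. It is thus enough to find $F,G\in\cF_0$ with $\phi^-_{F,i}(s)=\alpha$ and $\phi^+_{G,i}(s)=\beta$. For each $t$ with $I_i(t)\leq s$, the set
\[
\{F\in\cF_0:F_i(t)\leq\alpha\}
\]
is closed. It is non-empty, because $\lF_i(t)\leq\alpha$ and $\lF_i(t)$ is attained in $\cF_0$. These sets decrease as $t$ increases, so by compactness they have a common element $F$, and then $\phi^-_{F,i}(s)=\alpha$. In the same way, the sets $\{G\in\cF_0:G_i(t)\geq\beta\}$ with $I_i(t)\geq s$ have a common element $G$, and $\phi^+_{G,i}(s)=\beta$.

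Finally, any family in (K1) whose envelopes represent $B$ is contained in $\cK$. Hence $(\lK,\uK)$ is the widest representation.
\end{proof}

\begin{example}
The counterexample in \cite[Example~1]{mmpv} is generated by two probabilities $P_1,P_2$ on $\{1,2,3\}\times\{1,2\}$. Their marginal distribution functions take the values $(0.5,0.5,1)$ and $(0.2,1)$ for $P_1$, and $(0.6,0.9,1)$ and $(0.3,1)$ for $P_2$. Thus $P_1$ has the lower marginals and $P_2$ the upper ones. Let $C_1,C_2$ be copulas of $P_1,P_2$. Define $\lK$ and $\uK$ at $([\alpha_1,\beta_1],[\alpha_2,\beta_2])$ as the minimum and the maximum of $C_1(\alpha_1,\alpha_2)$ and $C_2(\beta_1,\beta_2)$. This is an interval copula that represents the p-box. $\blacklozenge$
\end{example}

When $\omega(B)>0$, the least possible error can be computed exactly.

\begin{proposition}\label{pr:distance}
For $B\in\cB(I)$, the minimum of $\|B-(\lK\circ I,\uK\circ I)\|$ over all interval copulas exists and equals $\omega(B)/2$.
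\end{proposition}

\begin{proof}
The functions $\lK\circ I$ and $\uK\circ I$ are constant on the level sets of $I$, so the error is at least $\omega(B)/2$.

The pointwise maximum and minimum of two sections are sections, and $B\circ h$ is increasing in $h$. By Lemma~\ref{le:closed}, its limits $B^+$ and $B^-$ along the sections, directed upwards and downwards, belong to $\cB(I)$. By Eq.~\eqref{eq:section}, the bounds of $B^+$ at $x$ are the suprema of $\lF$ and $\uF$ over $\{y:I(y)=I(x)\}$, and those of $B^-$ are the infima. Hence $B'=(B^++B^-)/2$ belongs to $\cB(I)$ and satisfies $\omega(B')=0$ and $\|B-B'\|\leq\omega(B)/2$. Now apply Proposition~\ref{pr:converse} to $B'$.
\end{proof}

Propositions~\ref{pr:direct}--\ref{pr:distance} together give our main result.

\begin{theorem}[{\bf Sklar's Theorem for interval copulas}]\label{th:main}
Let $d\geq2$ and let $I_1,\dots,I_d$ be arbitrary univariate p-boxes.
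\begin{itemize}
\item[(a)] Every interval copula determines, by Eq.~\eqref{eq:new}, a coherent p-box with these marginals.
\item[(b)] A coherent p-box $(\lF,\uF)$ with these marginals is determined in this way if and only if $I(x)=I(y)$ implies $\lF(x)=\lF(y)$ and $\uF(x)=\uF(y)$.
\item[(c)] For any coherent p-box $B$ with these marginals, the least uniform error of such a representation is $\omega(B)/2$.
\end{itemize}
\end{theorem}

\begin{remark}\label{re:optimal}
Neither the condition in (b) nor the use of both endpoints can be avoided.

First, let $\Phi$ be any rule that assigns a p-box $\Phi(I)\in\cB(I)$ to all marginals $I$. Suppose that $\Phi(I\circ g)=\Phi(I)\circ g$ whenever $g=(g_1,\dots,g_d)$ consists of increasing maps that fix $\pm\infty$, as is the case for Eqs.~\eqref{eq:old} and~\eqref{eq:new}. Taking a section for $g$ gives $\Phi(I)=\Phi(I)\circ g$, so $\omega(\Phi(I))=0$. Every p-box produced by $\Phi$ is therefore given by an interval copula.

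Secondly, let $S,T$ be functions on $[0,1]^d$ such that $(S\circ a,T\circ b)\in\cB(I)$ for all $I$. Taking precise uniform marginals shows that $S$ and $T$ are the envelopes of a set of copulas. This brings us back to Eq.~\eqref{eq:old}. $\blacklozenge$
\end{remark}

\subsection{Marginals for which the converse always holds}\label{sec:marginals}

We now fix the marginals and ask whether \emph{every} element of $\cB(I)$ can be represented. Let $\delta(B)$ be the infimum of $\|B-B'\|$ over the p-boxes $B'$ obtained from $I$ by Eq.~\eqref{eq:old}, and put
\[
\Delta(I)=\sup_{B\in\cB(I)}\delta(B).
\]
The envelopes of a set of copulas inherit the Lipschitz condition. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:lip}
\begin{aligned}
2\delta(B)&\geq\lF(y)-\lF(x)-\|a(y)-a(x)\|_1,\\
2\delta(B)&\geq\uF(y)-\uF(x)-\|b(y)-b(x)\|_1.
\end{aligned}
\end{equation}
To make these increments large, we use a distribution function whose marginals pass from the lower to the upper bounds between $x$ and $y$.

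\begin{lemma}\label{le:switch}
Let $x\leq y$ and let $C$ be a copula. Put $p_i=\lF_i(x_i)$ if $x_i<y_i$, and $p_i=\uF_i(x_i)$ if $x_i=y_i$.
\begin{itemize}
\item[(a)] If a finite set $\cG$ of distribution functions generates an element of $\cB(I)$, then some $(\lF,\uF)\in\cB(I)$ satisfies
\[
\uF(y)-\uF(x)\geq C(b(x))-\max\Big\{C(p),\ \max_{G\in\cG}G(x)\Big\}.
\]
\item[(b)] Some $(\lF,\uF)\in\cB(I)$ satisfies
\[
\lF(y)-\lF(x)\geq\min\{C(b(x)),\ M(a(x))\}-C(p).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose continuous increasing maps $\lambda_i:\Rb\to[0,1]$ with $\lambda_i(y_i)=1$, and with $\lambda_i(x_i)=0$ if $x_i<y_i$. Since $\lF_i\leq\uF_i$, the function $H_i=(1-\lambda_i)\lF_i+\lambda_i\uF_i$ is increasing, so it is a distribution function between $\lF_i$ and $\uF_i$. The distribution function $H=C(H_1,\dots,H_d)$ satisfies $H(x)=C(p)$ and $H(y)=C(b(y))\geq C(b(x))$. For (a), take the p-box generated by $\cG\cup\{H\}$. For (b), take the one generated by $M\circ a$, $M\circ b$ and $H$.
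\end{proof}

Call a marginal \emph{degenerate} if it takes only the values $[0,0]$ and $[1,1]$, and \emph{vacuous} if its values are exactly $[0,0]$, $[0,1]$ and $[1,1]$. These model, respectively, a constant and a variable of which only the range is known.

\begin{definition}
A point $t\in\R$ is \emph{active} for $I_i$ if $\lF_i(t)<\uF_i(t)$ and neither of the following holds:
\begin{itemize}
\item[(E1)] all the other marginals are degenerate;
\item[(E2)] $I_i(t)=[0,1]$, the other marginals are precise, and exactly one of them is non-degenerate.
\end{itemize}
\end{definition}

In the two exceptional cases there is no freedom. By Eq.~\eqref{eq:frechet}, a distribution function satisfies $F(x)=\prod_jF_j(x_j)$ whenever at most one factor lies in $(0,1)$. Under (E1), every $B\in\cB(I)$ therefore satisfies
\begin{equation}\label{eq:product}
\lF(x)=\prod_j\lF_j(x_j),\qquad\uF(x)=\prod_j\uF_j(x_j)
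\end{equation}
at all points. If the marginals other than $I_i$ are as in (E2), then every $F\in\cF(B)$ satisfies $0\leq F(x)\leq\prod_{j\neq i}F_j(x_j)$, with equality on the left if $F_i(x_i)=0$ and on the right if $F_i(x_i)=1$. So Eq.~\eqref{eq:product} holds whenever $I_i(x_i)$ is $[0,0]$, $[0,1]$ or $[1,1]$.

At an active point, in contrast, a joint bound can rise by a fixed amount over an arbitrarily short distance.

\begin{lemma}\label{le:active}
Let $t$ be active for $I_i$. There are $\eta>0$ and a point $x$ with $x_i=t$ such that, whenever $y$ is obtained from $x$ by strictly increasing its $i$-th coordinate, some $(\lF,\uF)\in\cB(I)$ satisfies $\lF(y)-\lF(x)\geq\eta$ or $\uF(y)-\uF(x)\geq\eta$.
\end{lemma}

\begin{proof}
Assume that $i=1$, and write $I_1(t)=[\alpha,\beta]$, so that $\alpha<\beta$. Since (E1) fails, we may order the other marginals so that $I_2$ is non-degenerate, and is imprecise if any of $I_2,\dots,I_d$ is. Choose $x_2$ such that $I_2(x_2)=[\gamma,\gamma']$ has $\gamma<1$ and $\gamma'>0$, and also $\gamma<\gamma'$ if $I_2$ is imprecise. The remaining coordinates of $x$ are $+\infty$ unless stated otherwise. Note that the vector $p$ of Lemma~\ref{le:switch} does not depend on $y_1>t$.

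\emph{Case 1: $\beta<1$ or $\gamma<\gamma'$.} Let $\cG$ consist of
\[
W(\uF_1,\lF_2)\prod_{j>2}\lF_j\quad\text{and}\quad W(\lF_1,\uF_2)\prod_{j>2}\uF_j.
\]
Their values at $x$ are $W(\beta,\gamma)$ and $W(\alpha,\gamma')$, and both are strictly smaller than $\min\{\beta,\gamma'\}=M(b(x))$. Here $p=(\alpha,\gamma',1,\dots,1)$, so Lemma~\ref{le:twopoint} gives a copula with $C(p)<C(b(x))=M(b(x))$. Apply Lemma~\ref{le:switch}(a).

\emph{Case 2: $\beta=1$, $\gamma=\gamma'$ and $\alpha>0$.} Apply Lemma~\ref{le:switch}(b) with $C(u)=W(u_1,u_2)\prod_{j>2}u_j$. This gives $\eta=M(\alpha,\gamma)-W(\alpha,\gamma)$, which is positive because $\alpha,\gamma\in(0,1)$.

\emph{Case 3: $[\alpha,\beta]=[0,1]$ and $\gamma=\gamma'$.} Now $I_2,\dots,I_d$ are precise, with distribution functions $F_2,\dots,F_d$. Since (E2) fails, we may assume that $I_3$ is non-degenerate, and choose $x_3$ with $\kappa=F_3(x_3)\in(0,1)$. Let $\cG$ consist of the products of $W(F_2,F_3)\prod_{j>3}F_j$ with $\lF_1$ and with $\uF_1$. Lemma~\ref{le:switch}(a) with $C=M$ gives $\eta=M(\gamma,\kappa)-W(\gamma,\kappa)>0$.
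\end{proof}

\begin{theorem}\label{th:marginals}
Let $d\geq2$ and let $I_1,\dots,I_d$ be univariate p-boxes.
\begin{itemize}
\item[(a)] Every element of $\cB(I)$ is given by an interval copula if and only if no $I_i$ takes the same value at two distinct active points. This holds in particular if each $\lF_i+\uF_i$ is strictly increasing on $\{t:\lF_i(t)<\uF_i(t)\}$.
\item[(b)] Assume that the marginals are right-continuous. Every element of $\cB(I)$ is given by a set of copulas through Eq.~\eqref{eq:old} if and only if, after discarding the degenerate marginals, one of the following holds:
\begin{itemize}
\item[(i)] all the remaining marginals are precise;
\item[(ii)] at most one marginal remains;
\item[(iii)] exactly two remain, one precise and the other vacuous.
\end{itemize}
In all other cases $\Delta(I)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $I_i(t)=I_i(t')$ for active points $t<t'$, then Lemma~\ref{le:active} with $y_i=t'$ gives $B\in\cB(I)$ with $\omega(B)>0$.

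Conversely, assume that there are no such points, and let $B\in\cB(I)$. By Theorem~\ref{th:main}, it suffices to show that its bounds agree at two points $x\neq y$ that differ only in the $i$-th coordinate and satisfy $I_i(x_i)=I_i(y_i)$. If this interval is a single point, Theorem~\ref{th:sklar} gives $F(x)=F(y)$ for all $F\in\cF(B)$. Otherwise (E1) or (E2) holds at both $x_i$ and $y_i$, and we apply Eq.~\eqref{eq:product}.

(b) In case (i), take for $\cC$ the copulas of the elements of $\cF(B)$. In cases (ii) and (iii), Eq.~\eqref{eq:product} holds everywhere, so the product copula suffices.

Suppose next that there is no active point and that (i) and (ii) fail. Then some $I_i$ is imprecise, and (E2) holds wherever $\lF_i<\uF_i$. The only one-point intervals comparable with $[0,1]$ are $[0,0]$ and $[1,1]$. Hence $I_i$ is vacuous, and (iii) holds.

Consequently, if (i)--(iii) all fail, some $I_i$ has an active point $t$. Apply Lemma~\ref{le:active} and let $y_i\downarrow t$. Right-continuity and Eq.~\eqref{eq:lip} give $\Delta(I)\geq\eta/2>0$.
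\end{proof}

\section{Approximation by sets of copulas}\label{sec:error}

Theorem~\ref{th:marginals} tells us when Eq.~\eqref{eq:old} fails, but not by how much. For continuous marginals, the answer is governed by
\[
\rho(I)=\sup_xr(a(x),b(x))
=\sup_x\min\Big\{\min_i\uF_i(x_i),\ \sum_i\big(\uF_i(x_i)-\lF_i(x_i)\big)\Big\}.
\]
This quantity is at most the sum of the maximal widths of the marginals, and it vanishes only if all of them are precise.

\subsection{Bounds on the worst-case error}

\begin{proposition}\label{pr:upper}
For arbitrary marginals, $\Delta(I)\leq\rho(I)$.
\end{proposition}

\begin{proof}
Given $B\in\cB(I)$, choose a copula $C_F$ for each $F\in\cF(B)$, and let $\cC$ be the set of these copulas. We have $C_F(a(x))\leq F(x)\leq C_F(b(x))$, and by Lemma~\ref{le:twopoint} the outer terms differ by at most $\rho(I)$. Now take the infimum and the supremum over $F$.
\end{proof}

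\begin{proposition}\label{pr:lower}
For continuous marginals, $\Delta(I)\geq\rho(I)/4$.
\end{proposition}

\begin{proof}
Fix $x$ with $r:=r(a(x),b(x))>0$, and put $w_i=\uF_i(x_i)-\lF_i(x_i)$. We shall find a point $z$ such that, for every $\varepsilon>0$, one of the bounds of some element of $\cB(I)$ increases by at least $r/2$ between $z$ and $z+(\varepsilon,\dots,\varepsilon)$. Letting $\varepsilon\downarrow0$ in Eq.~\eqref{eq:lip} then gives $\Delta(I)\geq r/4$, and the result follows. For such a pair of points, the vector $p$ of Lemma~\ref{le:switch} is $a(z)$, because $\lF_i=\uF_i$ at $\pm\infty$.

\emph{Case 1: $w_i\leq r/2$ for all $i$.} Take $z=x$. By Lemma~\ref{le:twopoint}, there is a copula with $C(b(x))-C(a(x))=r$. For $i=1,\dots,d$, put
\[
G^i=C(\lF_1,\dots,\lF_{i-1},\uF_i,\lF_{i+1},\dots,\lF_d).
\]
Since $d\geq2$, these functions generate an element of $\cB(I)$. The Lipschitz condition gives $G^i(x)\leq C(a(x))+r/2$. Lemma~\ref{le:switch}(a) then yields an increment of at least $r/2$.

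\emph{Case 2: some $w_i$, say $w_1$, exceeds $r/2$.} Write $I_1(x_1)=[\alpha,\beta]$, and note that $\beta\geq r$. Put $\tau=\max\{\alpha,\beta/2\}\in(0,1)$. Then
\[
r/2\leq\beta-\tau=\min\{w_1,\beta/2\}\leq\tau.
\]
By continuity there are $z_1\geq x_1$ and $z_2$ with $\lF_1(z_1)=\lF_2(z_2)=\tau$. Put $z_j=+\infty$ for $j>2$. We have
\[
a(z)=(\tau,\tau,1,\dots,1)\leq q:=(\beta,\tau,1,\dots,1)\leq b(z).
\]
By Lemma~\ref{le:twopoint}, some copula satisfies $C(q)=\tau$ and $C(a(z))=\tau-(\beta-\tau)$. Since $C(b(z))\geq\tau=M(a(z))$, Lemma~\ref{le:switch}(b) yields an increment of at least $\beta-\tau\geq r/2$.
\end{proof}

\begin{remark}
The p-boxes used in this proof are generated by at most $d+1$ continuous distribution functions, so the lower bound does not depend on finite additivity. Moreover, Eq.~\eqref{eq:lip} uses only the Lipschitz condition. Proposition~\ref{pr:lower} and Theorem~\ref{th:marginals}(b) thus remain true if the envelopes in Eq.~\eqref{eq:old} are replaced by arbitrary pairs of quasi-copulas, which include the imprecise copulas of \cite{mmpv}. $\blacklozenge$
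\end{remark}

\subsection{Optimality of the constants}

\begin{example}\label{ex:quarter}
Let $d=2$. Let $\uF_1$ and $\lF_1$ be the uniform distribution functions on $[0,1]$ and on $[1,2]$, and let $\lF_2=\uF_2$ be uniform on $[0,1]$. The point $(1,+\infty)$ shows that $\rho(I)=1$. As the second marginal is precise, taking envelopes in Eq.~\eqref{eq:frechet} gives, for every $(\lF,\uF)\in\cB(I)$,
\[
W\circ a\leq\lF\leq M\circ a,\qquad W\circ b\leq\uF\leq M\circ b.
\]
Since $M-W\leq1/2$, the single copula $(M+W)/2$ has error at most $1/4$. By Proposition~\ref{pr:lower}, $\Delta(I)=\rho(I)/4$. For the same marginals, Theorem~\ref{th:marginals}(a) shows that interval copulas represent every coherent p-box exactly. $\blacklozenge$
\end{example}

For the upper constant we add many constraints along a staircase. The use of unions of rectangles to rule out the existence of a copula is due to Omladi\v{c} and Stopar \cite{osfinal}.

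\begin{example}\label{ex:one}
Let $N\geq2$ and $w=1/(3N)$. Call the square $(m-1,m]\times(n-1,n]$ the \emph{cell} $(m,n)$. For $k\in\{1,\dots,N\}$ and $e\in\{-1,1\}$, let $F^{k,e}$ be the distribution function that spreads mass uniformly over cells as follows:
\begin{itemize}
\item mass $w$ on each of $(2k,0)$, $(1,k)$ and $(2k+e,N+1)$;
\item for each $j\in\{1,\dots,N\}\setminus\{k\}$, mass $2w$ on $(2j,0)$ and mass $w$ on $(2N+2,j)$.
\end{itemize}
The total mass is $3Nw=1$. Let $B$ be the p-box generated by these $2N$ functions, and let $I$ be its marginals, which are continuous.

The second marginal does not depend on $(k,e)$. Its value at $j\in\{0,\dots,N\}$ is $v_j=(2N-1+j)w$. For $1\leq j\leq N$, the first marginal satisfies
\begin{align*}
F^{k,e}_1(2j-1)&=\big(2j-1+\mathbf{1}\{k=j,\,e=-1\}\big)w,\\
F^{k,e}_1(2j)&=\big(2j+1-\mathbf{1}\{k=j,\,e=1\}\big)w,
\end{align*}
and $F_1^{k,e}(2N+1)=(2N+1)w=:u$. In particular,
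\begin{equation}\label{eq:match}
\uF_1(2j-1)=2jw=\lF_1(2j).
\end{equation}
The width of $I_1$ is $w$ at $1,\dots,2N$ and zero at the other integers. Each $F_1^{k,e}$ is affine between consecutive integers, so the width never exceeds $w$. Hence $\rho(I)=w$.

The following joint values do not depend on $(k,e)$, so they are values of both $\lF$ and $\uF$:
\begin{align*}
F^{k,e}(2j-1,j-1)&=(2j-2)w, & F^{k,e}(2j,j)&=2jw,\\
F^{k,e}(2N+1,0)&=(2N-1)w, & F^{k,e}(2N+1,N)&=2Nw.
\end{align*}
For the first row, note that each of the two quadrants contains the cell $(2k,0)$ if and only if it contains the cell $(1,k)$.

Suppose that a set $\cC$ of copulas approximates $B$ with error $\varepsilon$ through Eq.~\eqref{eq:old}, and let $C\in\cC$. By Eq.~\eqref{eq:match},
\[
C(2jw,v_j)\geq2jw-\varepsilon,\qquad C(2jw,v_{j-1})\leq(2j-2)w+\varepsilon.
\]
So $C$ gives mass at least $2w-2\varepsilon$ to each of the $N$ disjoint rectangles $[0,2jw]\times(v_{j-1},v_j]$. All of them lie in $[0,u]\times(v_0,v_N]$, whose mass is
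\[
C(u,v_N)-C(u,v_0)\leq(2Nw+\varepsilon)-\big((2N-1)w-\varepsilon\big)=w+2\varepsilon.
\]
Therefore $N(2w-2\varepsilon)\leq w+2\varepsilon$, and
\[
\Delta(I)\geq\delta(B)\geq\frac{2N-1}{2N+2}\,\rho(I).
\]
The factor tends to $1$ as $N\to\infty$.

For $d>2$, add $d-2$ independent uniform coordinates to each $F^{k,e}$. This leaves $\rho$ unchanged, and the same argument applies with the new coordinates set to $+\infty$. $\blacklozenge$
\end{example}

Combining Propositions~\ref{pr:upper} and~\ref{pr:lower} with Examples~\ref{ex:quarter} and~\ref{ex:one}, we obtain the following.

\begin{theorem}\label{th:error}
For every $d\geq2$ and all continuous marginal p-boxes,
\[
\tfrac14\,\rho(I)\leq\Delta(I)\leq\rho(I).
\]
The upper bound also holds without continuity. Within the class of continuous marginals, the constant $1$ is optimal for every $d\geq2$, and the constant $1/4$ is optimal for $d=2$.
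\end{theorem}

The lower bound can fail without continuity: in case (iii) of Theorem~\ref{th:marginals}(b) we have $\rho(I)=1$ and $\Delta(I)=0$.

\section{Conclusions and open problems}\label{sec:conclusions}

The failure of the converse found in \cite{mmpv} occurs for all right-continuous marginals that are not all precise, apart from two exceptional families. For continuous marginals, its worst-case size is of the order of $\rho(I)$. The converse can be recovered by letting the dependence model use both endpoints of each marginal interval. The only obstruction left is a variation of the joint bounds between points with the same marginal intervals, and no rule that commutes with increasing changes of the variables can remove it.

Several questions remain. Interval copulas are defined here as envelopes, and a description by inequalities, like that of \cite{osfinal,osmulti} for envelopes of copulas, would be useful. We do not know whether a continuous p-box with $\omega(B)=0$ always admits a continuous interval copula. We have not determined the best lower constant in Theorem~\ref{th:error} for $d\geq3$. Finally, Theorem~\ref{th:marginals} lets the variables range over the whole line; the classification for variables confined to prescribed finite sets is a separate problem.

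\end{document}
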